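# How far pure random search can be beaten on a small convex level set

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst case probability that $N$ function evaluations locate an unknown convex level set of relative measure $\lambda/N$ is studied in dimension $n\ge2$, in the limit $N\to\infty$. Pure random search succeeds with probability $1-e^{-\lambda}$. It is shown that the best probability achievable by any method, adaptive or not, is
$$\lambda-\frac{\lambda^2}{2\zeta(n)}+o(\lambda^2)\qquad(\lambda\to0),$$
where $\zeta$ is the Riemann zeta function. Sampling on a random lattice attains this value. With a number of restarts chosen from $n$ and $\lambda$, lattice sampling is strictly better than pure random search for every $n\ge2$ and $\lambda>0$. The largest gain in success probability available to any method is shown to lie between $4^{-n}/20$ and $Ce^{-cn}$, where $C$ and $c$ are positive absolute constants.

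**Keywords:** stochastic global optimization; pure random search; worst case rate; random lattice; visible points

## 1. Introduction

We consider the problem
$$\min_{x\in\Omega}f(x),\tag{1}$$
where $\Omega\subset\mathbb R^n$ is a box and $f:\Omega\to\mathbb R\cup\{+\infty\}$ is a measurable black-box function. Throughout, $n\ge2$ and the variables are scaled so that $\Omega=[0,1]^n$. A method *succeeds* at level $\phi$ if it evaluates $f$ at a point of $L(\phi)=\{x\in\Omega:f(x)\le\phi\}$. We write $m$ for Lebesgue measure and put $\mu=m(L(\phi))$.

Price, Reale and Robertson [8] describe the cover partitioning method TILECUTTER. Their Theorem 3.7 states the worst case rate
$$P(\text{failure after }N\text{ evaluations})\le(1-\mu)^N.\tag{2}$$
The right-hand side is the failure probability of pure random search (PRS), and it is used here only as a benchmark. They argue that (2) is tight by filling $\Omega$ with many shrunken copies of $f$, which breaks the level set into ever more fragments.

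This raises the question of how far (2) can be improved when the level set is in one piece. We take it to be convex, with unknown position and shape. This covers quasi-convex objectives. It also covers the search for a convex feasible region hidden by the extreme barrier used in [8], under which $f=+\infty$ at every infeasible point.

Put $\lambda=N\mu$. For large $N$ the success probability of PRS is about $1-e^{-\lambda}=\lambda-\lambda^2/2+\cdots$, and averaging over the position of the level set shows that no method can guarantee appreciably more than $\lambda$. Sampling in proportion to a fixed partition is never worse than PRS [3]. If the level set is a ball and $\lambda$ is small, a randomly shifted grid closes the whole gap, because no ball contains two grid points (see [2, Remark 1]). That argument fails for long, thin level sets. In the related deterministic setting, Solan, Solomon and Weiss [12] show that a set meeting every convex set of unit volume has arbitrarily many points in some of them. Convex sets avoided by independent points are studied in [7].

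Random lattices have no preferred shape or direction, and much is known about the sets they miss. Athreya [1] bounds the probability that a shifted random lattice of unit density misses a set of measure $\lambda$ by $1/(1+\lambda)$, which is weaker than the PRS rate. Schmidt [9] shows that random lattices behave almost like independent points in high dimensions, and Strömbergsson [13] treats large convex sets. The coefficient $1/\zeta(n)$ appears in the lattice hitting probabilities for small triangles, found by Elkies and McMullen [5], and for small cylinders, found by Marklof and Strömbergsson [6]. These results evaluate one sampling scheme and do not limit what other schemes can do.

Our main results are two bounds that apply to every method. Theorem 3.6 shows that the lattice coefficient is optimal: as $\lambda\to0$, exactly a fraction $1-1/\zeta(n)$ of the gap between PRS and $\lambda$ can be closed. Theorem 3.9 shows that the gain over PRS is exponentially small in $n$, uniformly in $\lambda$. Both concern the limit $N\to\infty$ with $n$ and $\lambda$ fixed. We first describe the lattice method, whose analysis is a short application of Siegel's mean value theorem.

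## 2. The algorithm

The algorithm samples $f$ on $J$ independent shifted lattices. The density of a lattice is the reciprocal of its covolume.

**ALGORITHM 1**

1. *Given the budget $N\ge2$ and an integer $J\ge1$, set $\rho=(N-N^{2/3})/J$.*
2. *Draw a random lattice $\Lambda$ of density $\rho$, and a shift $\xi$ uniformly distributed on $\mathbb R^n/\Lambda$.*
3. *Evaluate $f$ at each point of $(\Lambda+\xi)\cap\Omega$, halting if the budget is exhausted.*
4. *If fewer than $J$ lattices have been used, restart from step 2. Otherwise return the best point found.*

### 2.1 Random lattices

The lattice $\Lambda$ is drawn from the $SL_n(\mathbb R)$-invariant probability measure on lattices of density $\rho$. A non-zero vector of $\Lambda$ is *primitive* if it is not of the form $jv$ with $v\in\Lambda$ and $j\ge2$ an integer. Siegel's theorem [11] states that, for non-negative integrable $g$,
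$$E\sum_{v\in\Lambda\setminus\{0\}}g(v)=\rho\int g\,dm,\qquad E\sum_{v\text{ primitive}}g(v)=\frac{\rho}{\zeta(n)}\int g\,dm.\tag{3}$$

A *body* is a compact convex set of positive measure. Two distinct points of a set $Z$ form a *visible pair* if the open segment between them contains no point of $Z$. In $\Lambda+\xi$ this happens exactly when their difference is primitive.

Let a body $K$ contain $X$ points and $X'$ unordered visible pairs of $\Lambda+\xi$. Given $\Lambda$ and $v\in\Lambda$, the expected number of points $x\in\Lambda+\xi$ with $x,x+v\in K$ is $\rho\,m(K\cap(K-v))$. The integral of $m(K\cap(K-v))$ over $v\in\mathbb R^n$ is $m(K)^2$. Hence, with $a=\rho\,m(K)$, formula (3) gives
$$EX=a,\qquad EX(X-1)=a^2,\qquad EX'=\frac{a^2}{2\zeta(n)}.\tag{4}$$

### 2.2 Restarting

Restarts keep the mean $a$ for each lattice in the range where the lattice has an advantage over independent points. When $\lambda$ is small, $J=1$ suffices and $\mu$ need not be known.

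Applying (4) to $K=\Omega$ shows that the total number of points of the $J$ lattices in $\Omega$ has mean and variance $N-N^{2/3}$. By Chebyshev's inequality, it exceeds the budget with probability at most $N^{-1/3}$.

## 3. Convergence results

We begin by defining the best possible worst case performance.

**DEFINITION 3.1** *Consider all randomized, adaptive methods using at most $N$ evaluations. Let $V_n(N,\mu)$ be the supremum, over these methods, of the infimum of the success probability over all $f$ and $\phi$ for which $L(\phi)$ is a body of measure $\mu$. Put*
$$v_n^-(\lambda)=\liminf_{N\to\infty}V_n(N,\lambda/N),\qquad v_n^+(\lambda)=\limsup_{N\to\infty}V_n(N,\lambda/N).$$

### 3.1 The lattice method

**PROPOSITION 3.2** *If $L(\phi)$ is a body of measure $\mu$, then Algorithm 1 fails with probability at most*
$$\Big(1-a+\frac{a^2}{2\zeta(n)}\Big)^J+N^{-1/3},\qquad a=\frac{(N-N^{2/3})\mu}{J}.$$

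*Proof* Let $K=L(\phi)$. By convexity, any two points of $\Lambda+\xi$ in $K$ are joined by a chain of visible pairs lying in $K$. The visible pairs therefore form a connected graph on the $X$ points, so $X'\ge X-1$ when $X\ge1$. Thus $P(X\ge1)\ge EX-EX'$. The result follows from (4), the independence of the lattices, and Section 2.2. ■

**COROLLARY 3.3** *Let $\gamma=1-1/\zeta(n)$. Then $\gamma\ge2^{-n}$, and for all $\lambda>0$,*
$$v_n^-(\lambda)\ge\lambda-\frac{\lambda^2}{2\zeta(n)},\qquad 1-v_n^-(\lambda)\le\exp\Big(-\lambda-\frac{\lambda\gamma\min\{\lambda,\gamma\}}6\Big).$$

*Proof* Euler's product gives $1/\zeta(n)\le1-2^{-n}$. The first bound is the case $J=1$.

For the second, take $J=\lceil\lambda/\gamma\rceil$. The limiting value $a=\lambda/J$ satisfies $\frac12\min\{\lambda,\gamma\}\le a\le\gamma$. Hence
$$0<1-a+\frac{(1-\gamma)a^2}{2}\le e^{-a}+\frac{a^3}6-\frac{\gamma a^2}2\le e^{-a}-\frac{\gamma a^2}3\le e^{-a-\gamma a^2/3}.$$
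Raising this to the power $J$ gives the result. ■

### 3.2 Arbitrary methods

To bound all methods at once we pass to a random set in the whole of $\mathbb R^n$. Compactness of the space of closed sets is used in a related way in [12].

The closed subsets of $\mathbb R^n$, with the Fell topology, form a compact metrizable space [10, Section 12.2]. Here $Z_i\to Z$ means that each point of $Z$ is a limit of points of $Z_i$, and that every subsequential limit of points of $Z_i$ lies in $Z$. The event $Z\cap K\ne\emptyset$ is closed when $K$ is compact. The count $\#(Z\cap U)$ is lower semicontinuous when $U$ is open.

A random set is *stationary* if its law is invariant under translations. Its *intensity* is then $E\,\#(Z\cap Q)$, where $Q=[0,1)^n$. A stationary set of finite intensity is almost surely locally finite.

**PROPOSITION 3.4** *For each $\lambda>0$ there is a stationary random set $Z\subset\mathbb R^n$ of intensity at most 1 such that*
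$$P(Z\cap K\ne\emptyset)\ge v_n^+(\lambda)\quad\text{for every body $K$ of measure }\lambda.$$

*Proof* Run a method on $f\equiv+\infty$, and let $S$ be its random set of sample points. Now let $f$ be $0$ on a body $K$ and $+\infty$ elsewhere. With the same random numbers, the two runs agree until a point of $K$ is sampled. The success probability at level $0$ is therefore $P(S\cap K\neq\emptyset)$.

Hence there are $N_i\to\infty$ and random sets $S_i$ of at most $N_i$ points which meet each body in $\Omega$ of measure $\lambda/N_i$ with probability at least $v_n^+(\lambda)-o(1)$. Put
$$Z_i=N_i^{1/n}(S_i-\xi),$$
where $\xi$ is uniform on $\Omega$ and independent of $S_i$. Then $E\,\#(Z_i\cap U)\le m(U)$ for every open $U$. Translating $Z_i$ by a fixed vector changes its law by $o(1)$ in total variation. For a fixed body $K$ of measure $\lambda$, the body $\xi+N_i^{-1/n}K$ lies in $\Omega$ with probability $1-o(1)$, so $P(Z_i\cap K\ne\emptyset)\ge v_n^+(\lambda)-o(1)$.

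By the portmanteau theorem, any subsequential limit in law has the required properties. ■

Infinite values of $f$ are not essential here. One may instead compare $f\equiv1$ with the continuous quasi-convex function $\min\{1,\operatorname{dist}(x,K)/\eta\}$ and let $\eta\to0$.

### 3.3 Optimality of the lattice coefficient

A *needle* is a right circular cylinder of length $\ell$ and measure $\lambda$. Sets of needles are measured by $dK$, the product of Lebesgue measure for the centre and the uniform probability for the direction of the axis.

Let $W(r)$ be the measure of the needles containing two given points at distance $r$. It equals the average of $m(K\cap(K+re))$ over unit vectors $e$, for a fixed needle $K$. By convexity, $W$ is non-increasing. If $D$ is the cross-section of $K$, and $e$ has axial and transverse components $e_\parallel$ and $e_\perp$, then
$$m(K\cap(K+re))=(\ell-r|e_\parallel|)_+\;m_{n-1}\big(D\cap(D+re_\perp)\big).$$
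As $\lambda\to0$ with $\ell$ and $r$ fixed, only two shrinking polar caps contribute. On them $|e_\parallel|\to1$ and surface measure is $(1+o(1))\,de_\perp$. The last factor has integral $r^{1-n}(\lambda/\ell)^2$ with respect to $e_\perp$. Writing $\sigma$ for the area of the unit sphere in $\mathbb R^n$, we obtain
$$\frac{W(r)}{\lambda^2}\longrightarrow k_\ell(r):=\frac{2(\ell-r)_+}{\sigma\ell^2r^{n-1}}.\tag{5}$$
Monotonicity makes the convergence locally uniform in $r>0$. Note that $k_\ell(|v|)$ is a probability density on $\mathbb R^n$.

For a stationary set $Z$, define a measure $\alpha$ on $(0,\infty)$ by
$$\alpha(I)=E\,\#\{(x,y):x\in Z\cap Q,\ y\in Z,\ |x-y|\in I\}.$$
Define $\nu$ in the same way, counting only visible pairs.

We also use the mass transport principle. Suppose non-negative mass is moved among the integer translates of $Q$ by a rule which depends on $Z$ and commutes with integer translations. Then the expected mass sent by $Q$ equals the expected mass it receives. This holds because the expected mass sent from $Q$ to $Q+z$ equals that sent from $Q-z$ to $Q$.

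The next result says that no stationary set has a uniformly smaller density of visible pairs than a lattice.

**PROPOSITION 3.5** *If $Z$ is stationary with intensity 1, then*
$$\Gamma:=\sup_{\ell>0}\int k_\ell\,d\nu\ \ge\ \frac1{\zeta(n)}.$$

*Proof* Assume $\Gamma<\infty$. For $R>1$ let
$$g(r)=(1+r)^{-n}(1-r/R)_+^2 .$$
This is a product of non-negative, non-increasing convex functions, and so is convex. We bound $\int g\,d\alpha$ from both sides.

Take an ordered pair $(x,y)$ of distinct points of $Z$. Let $x=z_0,z_1,\dots,z_j=y$ be the points of $Z$ on the segment joining them, in order. By convexity,
$$g(|x-y|)\le\frac1j\sum_{i=1}^jg\big(j|z_i-z_{i-1}|\big).$$
Each ordered pair $(z_{i-1},z_i)$ is visible, and together with $i$ and $j$ it determines $(x,y)$. Transporting the $i$th term from $x$ to $z_{i-1}$ gives
$$\int g\,d\alpha\le\int\sum_{j\ge1}g(jr)\,\nu(dr).\tag{6}$$

For $r\ge1$ the sum in (6) is at most
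$$\zeta(n)\,r^{-n}(1-r/R)_+^2=\sigma\zeta(n)\int_1^Rk_\ell(r)\,\frac{d\ell}\ell .$$
For $r<1$ it is at most $\int_0^\infty(1+tr)^{-n}dt\le r^{1-n}\le2\sigma k_2(r)$. Therefore
$$\int g\,d\alpha\le\sigma\Gamma\big(\zeta(n)\log R+2\big).\tag{7}$$

For the other direction, let $B_0$ be a ball of diameter 1 and measure $b$. Put $\chi(r)=m(B_0\cap(B_0+re))/b$, where $e$ is a unit vector. Then $0\le\chi\le1$, $\chi$ vanishes on $[1,\infty)$, and $\int_0^\infty\chi(r)r^{n-1}dr=b/\sigma$.

The number $X$ of points of $Z$ in $sB_0$ has mean $bs^n$. By stationarity, $EX(X-1)=bs^n\int\chi(r/s)\,\alpha(dr)$. Since $EX^2\ge(EX)^2$,
$$\int\chi(r/s)\,\alpha(dr)\ge bs^n-1 .$$
For $A>1$ and $R>A^2$ put $h(r)=\int_A^{R/A}\chi(r/s)s^{-n-1}ds$. Then
$$\int h\,d\alpha\ge b\log(R/A^2)-1.\tag{8}$$

The function $h$ vanishes for $r\ge R/A$, and $h(r)\le\min\{b/(\sigma r^n),A^{-n}\}$. Given $\epsilon>0$, we may therefore fix $A$, independently of $R$, so that $h\le(1+\epsilon)(b/\sigma)g$. Now (7) and (8) give
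$$b\log(R/A^2)-1\le(1+\epsilon)\,b\,\Gamma\big(\zeta(n)\log R+2\big).$$
Divide by $\log R$, let $R\to\infty$, and then let $\epsilon\to0$. ■

A point of a set is called *$\delta$-crowded* if another point of the set lies at distance less than $\delta$ from it.

**THEOREM 3.6** *For each fixed $n\ge2$, both $v_n^-(\lambda)$ and $v_n^+(\lambda)$ equal*
$$\lambda-\frac{\lambda^2}{2\zeta(n)}+o(\lambda^2)\qquad\text{as }\lambda\to0.$$

*Proof* Corollary 3.3 gives the lower estimate. If the upper estimate fails, there are $0<\beta<1/(2\zeta(n))$ and $\lambda_i\to0$ with $v_n^+(\lambda_i)\ge\lambda_i-\beta\lambda_i^2$.

Let $Z_i$ be the set given by Proposition 3.4 for $\lambda_i$, and let $\rho_i\le1$ be its intensity. For a body $K$ of measure $\lambda_i$, write $X_i(K)=\#(Z_i\cap K)$. Since
$$P(X_i(K)\ge1)=\rho_i\lambda_i-E(X_i(K)-1)_+,$$
we have $\rho_i\to1$ and
$$E(X_i(K)-1)_+\le\beta\lambda_i^2\quad\text{for every such }K.\tag{9}$$
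Pass to a subsequence converging in law. By Skorokhod's representation theorem we may assume that $Z_i\to Z$ almost surely. The limit is stationary, with intensity at most 1.

We first show that its intensity is exactly 1. Fix $\delta\in(0,1)$, and let $\iota_i$ be the intensity of the $\delta$-crowded points of $Z_i$. Consider needles of length 1 and measure $\lambda_i$. Those containing a given crowded point and at least one other point have measure at least $W(\delta)$. Mass transport and (9) give
$$\iota_iW(\delta)\le\int_{\text{centre in }Q}E\big[X_i(K)\,1_{\{X_i(K)\ge2\}}\big]\,dK\le2\beta\lambda_i^2 .$$
Hence $\limsup\iota_i\le2\beta/k_1(\delta)$ by (5).

The uncrowded points are $\delta$-separated. Their number in the closed unit cube is therefore uniformly bounded, and its upper limit is at most the number of points of $Z$ in that cube. By the reverse Fatou lemma, $Z$ has intensity at least $1-2\beta/k_1(\delta)$. This tends to 1 as $\delta\to0$.

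Next we bound the visible pairs of $Z$. Fix $\ell>0$ and an open cube $U$ of side $H>2\ell$. Let $U'$ be the concentric cube of side $H+2\ell$. For each of the finitely many points $x\in Z\cap U$, choose representatives $x^i\in Z_i$ with $x^i\to x$. For large $i$ the representatives are distinct and lie in $U$. Moreover, no needle of length $\ell$ and measure $\lambda_i$ contains the representatives of three non-collinear points, since its radius tends to zero.

The points represented in any one needle are thus collinear. Among $j\ge1$ collinear points at most $j-1$ pairs are visible. So $(X_i(K)-1)_+$ is at least the number of visible pairs of $Z$ in $U$ with both representatives in $K$. For large $i$, a needle containing a representative has its centre in $U'$. Integrating and using (5), we have almost surely
$$\liminf_{i\to\infty}\frac1{\lambda_i^2}\int_{\text{centre in }U'}(X_i(K)-1)_+\,dK\ \ge\sum_{\substack{\{x,y\}\subset Z\cap U\\ \text{visible}}}k_\ell(|x-y|).$$
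Take expectations and apply Fatou's lemma and (9). Since $k_\ell$ vanishes beyond $\ell$,
$$\beta(H+2\ell)^n\ge\tfrac12(H-2\ell)^n\int k_\ell\,d\nu .$$
Letting $H\to\infty$ gives $\int k_\ell\,d\nu\le2\beta<1/\zeta(n)$ for every $\ell$. This contradicts Proposition 3.5. ■

### 3.4 High dimensions

For general $\lambda$ we replace needles by thin, randomly tilted plates. Averaged over the plate, well-spread tuples of sample points are as numerous as they would be under independent sampling. Nearly affinely dependent tuples cannot be controlled in this way. We therefore need an inclusion–exclusion inequality which does not count them.

Let $d=n-1$, let $B$ be the closed unit ball of $\mathbb R^d$, and fix an odd positive integer $M\le d$. A set $\{y_1,\dots,y_k\}\subset B$ is *regular* if
$$\Big|\sum c_iy_i\Big|^2\ge0.9\sum c_i^2\qquad\text{for all }c\in\mathbb R^k.$$
The empty set is regular, and so is every subset of a regular set.

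Given $0<\Delta\le0.01$, a set is *exceptional* if it is not regular but has the form $S\cup\{v\}$, where $S$ is regular and
$$\operatorname{dist}(v,\operatorname{aff}S)\ge\frac{\Delta}{6M}.$$
This last condition is taken to hold when $S$ is empty.

**PROPOSITION 3.7** *Let $Y\subset B$ be finite and $\Delta$-separated. Let $F_k$ and $G_k$ count its regular and exceptional subsets of size $k$. Then*
$$1_{\{Y\ne\emptyset\}}\le\sum_{k=1}^M(-1)^{k-1}F_k+2M\sum_{k=1}^MG_k .$$

*Proof* Assume $Y\neq\emptyset$. Let $S=\{y_1,\dots,y_k\}\subset Y$ be regular with $k<M$, and let $v\in Y\setminus S$ be such that $S\cup\{v\}$ is not regular. We claim that $S\cup\{v\}$ is exceptional, or becomes so when one point is deleted.

Suppose it is not exceptional. Then $\operatorname{dist}(v,\operatorname{aff}S)<\Delta/(6M)$, which forces $k\ge2$. Let $\bar v=\sum c_iy_i$, with $\sum c_i=1$, be the projection of $v$ onto $\operatorname{aff}S$. Order the points so that $|c_1|\ge|c_2|\ge\cdots$. Regularity gives $\sum c_i^2\le1.01^2/0.9$, so $|c_2|\le0.76$. Hence
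$$\Big|v-\sum_{i\ne2}c_iy_i\Big|\le0.77<\sqrt{0.9}.$$
With $S'=S\setminus\{y_2\}$, this shows that $S'\cup\{v\}$ is not regular. On the other hand,
$$\tfrac56\Delta\le|\bar v-y_1|=\Big|\sum_{i\ge2}c_i(y_i-y_1)\Big|\le2M|c_2|,$$
and therefore
$$\operatorname{dist}(v,\operatorname{aff}S')\ge\operatorname{dist}(\bar v,\operatorname{aff}S')=|c_2|\operatorname{dist}(y_2,\operatorname{aff}S')\ge\frac{5\Delta}{12M}\sqrt{0.9}\ge\frac\Delta{6M}.$$
So $S'\cup\{v\}$ is exceptional, which proves the claim.

For $v\in Y$, let $b(v)$ count the regular sets $S\subset Y\setminus\{v\}$ of size less than $M$ for which $S\cup\{v\}$ is not regular. Each union arises from at most $M$ pairs $(S,v)$. By the claim,
$$\sum_{v\in Y}b(v)\le M(1+\#Y)\sum_{k=1}^MG_k .$$
Fix a point $v$ with $b(v)\le2M\sum_kG_k$.

In the sum $\sum_{k=0}^M(-1)^kF_k$, each regular set containing $v$ cancels the set obtained by deleting $v$. Every remaining set is either counted by $b(v)$ or has the odd size $M$. The sum is thus at most $b(v)$. Since $F_0=1$, the result follows. ■

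Write points of $\mathbb R^n$ as $(y,t)$ with $y\in\mathbb R^d$, and let $\omega$ be the volume of $B$. Let $(\theta_0,\theta)\in\mathbb R\times\mathbb R^d$ be uniform on the unit ball of $\mathbb R^n$. For $s>0$ define the random plate
$$\Pi=\{(y,t):y\in B,\ |t-\theta_0-\theta\cdot y|\le\varepsilon/2\},\qquad\varepsilon=\frac\lambda{\omega s^n}.$$
Then $s\Pi$ is a body of measure $\lambda$. Let $p_k$ be the probability that $k$ independent uniform points of $B$ form a regular set. Clearly $p_k$ is non-increasing in $k$.

**PROPOSITION 3.8** *Let $Z\subset\mathbb R^n$ be a fixed $\delta$-separated set. Suppose that, along a sequence $s\to\infty$, the counting measure of $Z/s$ multiplied by $s^{-n}$ converges vaguely to $\rho m$. Put $u=\rho\lambda$. Then, along that sequence,*
$$\limsup P(Z\cap s\Pi\ne\emptyset)\le1-e^{-u}+\frac{u^{M+1}}{(M+1)!}+(2M+1)(1-p_M)e^u.\tag{10}$$

*Proof* Let $Y$ be the set of $y$-coordinates of the points of $(Z/s)\cap\Pi$. Two points of $\Pi$ are at distance at most $2|y-y'|+\varepsilon$. So for large $s$ the projection is one-to-one on these points, and $Y$ is $\Delta$-separated with $\Delta=\delta/(3s)\le0.01$. We show that, for $1\le k\le M$,
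$$EF_k\to p_k\frac{u^k}{k!},\qquad\limsup EG_k\le(1-p_k)\frac{u^k}{k!}.\tag{11}$$
Proposition 3.7 and Taylor's theorem then give (10). Implied constants below may depend on $n$, $\delta$ and $\lambda$.

For $\mathbf y\in B^k$, let $\Sigma$ be the Gram matrix of the vectors $(1,y_i)$, and put $D(\mathbf y)=\sqrt{\det\Sigma}$. When $D>0$, the vector $(\theta_0+\theta\cdot y_i)_{i\le k}$ has density
$$q(\mathbf y,\mathbf t)=\frac{c_{n,k}}{D(\mathbf y)}\big(1-\mathbf t^T\Sigma^{-1}\mathbf t\big)_+^{(n-k)/2},$$
where $c_{n,k}$ is a normalizing constant. This is jointly continuous because $k<n$.

The probability that $k$ given points $(y_i,t_i)$ all lie in $\Pi$ is the integral of $q(\mathbf y,\cdot)$ over the cube of side $\varepsilon$ centred at $\mathbf t$. It is $O(\varepsilon^k/D)$, and for large $s$ it vanishes unless every $|t_i|\le2$. For each $\eta>0$ it equals $\varepsilon^k(q(\mathbf y,\mathbf t)+o(1))$ uniformly on $\{D\ge\eta\}$.

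Now $\varepsilon$ times the counting measure of $Z/s$ converges vaguely to $(u/\omega)m$, and $q$ has integral 1 in $\mathbf t$. Hence, for a compact set $A\subset B^k\cap\{D>0\}$, the expected number of ordered $k$-tuples from $Y$ lying in $A$ has upper limit at most $u^km(A)/\omega^k$. It converges to this value if $A$ has null boundary.

The regular tuples form such a compact set, with boundary contained in the zero set of a non-zero polynomial. This proves the first part of (11). It also bounds the limiting contribution to $EG_k$ from sets with $D\ge\eta$ by $(1-p_k)u^k/k!$.

It remains to treat exceptional sets $S\cup\{v\}$ with $D<\eta<1$. For these $k\ge2$. Put $h=\operatorname{dist}(v,\operatorname{aff}S)$. The distance from $(1,v)$ to the span of the vectors $(1,y)$, $y\in S$, is at least $h/2$. As $S$ is regular, $D$ is at least a constant multiple of $h$. Hence $\Delta/(6M)\le h=O(\eta)$.

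Consider the range $h\in[z,2z]$, where $z\ge\Delta/(6M)$. There are $O(s^{n(k-1)})$ choices for the points of $Z/s$ in $B\times[-2,2]$ which project to $S$. The flat $\operatorname{aff}S$ has dimension $k-2$, and $\delta/s=O(z)$. A volume packing bound thus leaves $O(s^nz^{d-k+2})$ choices for the last point. Each such tuple lies in $\Pi$ with probability $O(\varepsilon^k/z)$.

This range therefore contributes $O(z^{d-k+1})=O(z)$. Summing over dyadic ranges gives $O(\eta)$, and letting $\eta\to0$ completes the proof of (11). ■

**THEOREM 3.9** *There are absolute constants $C,c>0$ such that*
$$v_n^+(\lambda)\le1-e^{-\lambda}+Ce^{-cn}\qquad\text{for all }n\ge2\text{ and }\lambda>0.$$

*Proof* By enlarging $C$ we may assume $d\ge10^5$. Let $M$ be the largest odd integer not exceeding $10^{-4}d$.

The singular values of a $d\times M$ standard Gaussian matrix all lie within $\sqrt M+\tau$ of $\sqrt d$, except with probability at most $2e^{-\tau^2/2}$ [4, Theorem II.13]. With $\tau=0.01\sqrt d$, the singular values, and hence the column norms, lie in $[0.98\sqrt d,1.02\sqrt d]$.

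Independent uniform points of $B$ are obtained by normalizing the columns and multiplying them by independent radii. Each radius is below $0.99$ with probability $0.99^d$. Since $(0.99\cdot0.98/1.02)^2>0.9$,
$$1-p_M\le(M+2)e^{-d/20000}.$$

If $u\le10^{-5}d$, then $M+1\ge9u$, and the last two terms of (10) total at most
$$(e/9)^{M+1}+(2M+1)(M+2)e^{-d/25000}.$$
If $u>10^{-5}d$, then every probability is at most $1-e^{-u}+e^{-10^{-5}d}$. In both cases the left-hand side of (10) is at most $1-e^{-u}+Ce^{-cn}$, for suitable absolute constants.

Now take $Z$ from Proposition 3.4, and delete its $\delta$-crowded points to obtain $Z'$. The intensity $\iota(\delta)$ of the deleted points tends to zero with $\delta$, by dominated convergence. The set $Z'$ is stationary and $\delta$-separated.

By the mean ergodic theorem there is a random variable $\rho\ge0$, with $E\rho\le1$, such that $s^{-n}\#(Z'\cap sA)\to\rho\,m(A)$ in $L^2$ for every box $A$. Along a subsequence this holds almost surely for all boxes with rational corners. So Proposition 3.8 applies to almost every realization of $Z'$.

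With $\Pi$ independent of $Z$,
$$v_n^+(\lambda)\le P(Z\cap s\Pi\ne\emptyset)\le P(Z'\cap s\Pi\ne\emptyset)+\lambda\,\iota(\delta).$$
The reverse Fatou lemma and Jensen's inequality give
$$v_n^+(\lambda)\le E\big(1-e^{-\rho\lambda}\big)+Ce^{-cn}+\lambda\,\iota(\delta)\le1-e^{-\lambda}+Ce^{-cn}+\lambda\,\iota(\delta).$$
Letting $\delta\to0$ gives the result. ■

**COROLLARY 3.10** *For all $n\ge2$, and for either choice of sign,*
$$\frac{4^{-n}}{20}\le\sup_{\lambda>0}\Big(v_n^\pm(\lambda)-\big(1-e^{-\lambda}\big)\Big)\le Ce^{-cn}.$$

*Proof* The upper bound is Theorem 3.9. At $\lambda=1$, Corollary 3.3 gives a gain of at least $e^{-1}\big(1-\exp(-4^{-n}/6)\big)\ge4^{-n}/20$. ■

## 4. Numerical values and discussion

By Theorem 3.6, the fraction of the gap between PRS and $\lambda$ that can be closed as $\lambda\to0$ is $1-1/\zeta(n)$. This is about 39% for $n=2$, 17% for $n=3$, 8% for $n=4$, and 0.1% for $n=10$.

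Table 1 shows the guarantee of Proposition 3.2 for larger $\lambda$. The entries are values of the formula, not results of simulation. In the plane, for integer $\lambda$, the limiting failure probability is at most $(3/\pi^2)^\lambda$.

*Table 1. Limiting failure probability of PRS, and upper bounds for Algorithm 1 on convex level sets.*

| Method | $\lambda=0.5$ | $\lambda=1$ | $\lambda=2$ | $\lambda=5$ |
|---|---|---|---|---|
| PRS | 0.607 | 0.368 | 0.1353 | 0.00674 |
| Algorithm 1, $n=3$, $J=4\lambda$ | 0.602 | 0.363 | 0.1315 | 0.00627 |
| Algorithm 1, $n=2$, $J=\lceil\lambda\rceil$ | 0.576 | 0.304 | 0.0924 | 0.00259 |

The gain does not come from keeping sample points apart. By (4), a random lattice places as many pairs in a body, on average, as a Poisson sample does. The gain comes from collinearity: $j$ collinear points in the level set account for $j(j-1)/2$ pairs, but only $j-1$ redundant evaluations. The convexity step leading to (6) shows that equal spacing along each line makes the most of this effect.

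The exact values of $v_n^\pm(\lambda)$ at fixed $\lambda$ are not determined here, and the proof of Theorem 3.6 gives no rate for its error term. The constants in Theorem 3.9 have not been optimized. That theorem bounds an additive gain, so it does not determine how fast the optimal failure probability decays as $\lambda\to\infty$ in a fixed dimension.

## 5. Conclusion

For small convex level sets, the rate $(1-\mu)^N$ can be improved in every dimension $n\ge2$, and restarted lattice sampling does so. The improvement is limited in two ways, both for $N\to\infty$ with $\lambda=N\mu$ fixed. As $\lambda\to0$, the optimal success probability is $\lambda-\lambda^2/(2\zeta(n))+o(\lambda^2)$, so no method beats a single random lattice to second order. Over all $\lambda$, the largest additive gain over pure random search is exponentially small in the dimension.
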